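\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[mathscr]{eucal}
\usepackage{enumerate}
\usepackage[top=3cm, bottom=3cm, left=2cm, right=2cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defin}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\V}{\mathscr{V}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pr}{\operatorname{pr}}

\begin{document}
\title{The general solution of the Olkin--Baker equation on symmetric cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the Olkin--Baker equation, which underlies the Luk\'acs--Olkin--Rubin theorem, with no regularity assumption on the unknown functions and with values in any abelian group. This is done for every continuous homogeneous multiplication algorithm on a finite-dimensional open convex cone, and for the square root algorithm in every unital JB-algebra. On an irreducible symmetric cone the solutions are built from an additive function and logarithmic functions of principal minors. On a finite von Neumann factor the Fuglede--Kadison determinant takes the place of the minors. For the square root algorithm on irreducible symmetric cones, the real-valued equation is Hyers--Ulam stable with a constant independent of the cone.
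\end{abstract}

\maketitle

\section{Introduction and preliminaries}

This paper determines the general solution of the functional equation behind the Luk\'acs type characterizations of the Wishart distribution. Luk\'acs \cite{Luk55} characterized pairs of gamma laws with a common scale by the independence of $X+Y$ and $X/(X+Y)$. Written for the logarithms of the densities, this independence becomes an equation with four unknown functions. Olkin \cite{Olk75} asked for all of its solutions, and Baker \cite{Bak76} found them.

\begin{thm}[Baker]
Suppose that the real functions $a,b,c,d$ satisfy
\[
a(x)+b(y)=c(x+y)+d\left(\frac{x}{x+y}\right)\qquad (x,y>0).
\]
Then, up to additive constants,
\[
a=A+\ell_1,\quad b=A+\ell_2,\quad c=A+\ell_1+\ell_2,\quad d(u)=\ell_1(u)+\ell_2(1-u),
\]
where $A$ is additive and $\ell_1,\ell_2$ are logarithmic.
\end{thm}

Olkin--Rubin \cite{OlkRub62} and Casalis--Letac \cite{CasLet96} carried the theorem of Luk\'acs over to matrices and to symmetric cones, under an invariance assumption. There the quotient depends on the choice of a multiplication algorithm $w$. The corresponding functional equation was solved for twice differentiable functions by Bobecka--Weso{\l}owski \cite{BobWes02} (square root algorithm) and by Hassairi--Lajmi--Zine \cite{HLZ08} (Cholesky algorithm). Ko{\l}odziejek \cite{Kol13,Kol16} treated continuous functions. For any homogeneous algorithm on an irreducible symmetric cone, \cite[Theorem 3.6]{Kol16} expresses the continuous solutions through so-called $w$-logarithmic functions. These were determined in \cite{Kol15} for the two algorithms just named, and other algorithms were left there as an open problem.

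The study of the general solution on cones was begun by Gselmann \cite[Section 2.1]{Gse13}. For the square root algorithm she reduced it to functions homogeneous of order zero, and stated a further identity for the function $c$. The solutions themselves are listed in \cite{Gse13} only on the half-line and in the continuous case. The difficulty is that a function homogeneous of order zero is constant on the half-line, whereas in higher dimension it is an arbitrary function on a base of the cone. In \cite{Kol16} this is overcome by letting one variable tend to zero, which requires continuity.

We prove the analogue of Baker's theorem with no assumption on the unknown functions. Theorem \ref{T:main} covers all continuous homogeneous algorithms in finite dimension. It gives explicit formulas on every irreducible symmetric cone, including the Lorentz cones and the exceptional cone. Theorem \ref{T:JB} covers the square root algorithm in unital JB-algebras of any dimension, hence in all unital $C^*$-algebras. Theorem \ref{T:stab} is a dimension-free stability theorem for the square root algorithm on irreducible symmetric cones. Along the way, the problem of \cite{Kol15} is settled for all continuous algorithms.

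Two arguments replace the passage to the limit. For the square root algorithm we use a finite algebraic computation. For general algorithms we prove Theorem \ref{T:parallel}, a regularity theorem that does not start from measurability, unlike the typical results of J\'arai's theory \cite{Jar05}. It says that every solution of a certain difference equation is an additive function of one fixed continuously differentiable solution.

\subsection{Symmetric cones and JB-algebras}

We use the following standard facts; see Faraut--Kor\'anyi \cite{FarKor94} for this theory. Let $\E$ be a simple Euclidean Jordan algebra of rank $r$, with unit $e$ and quadratic representation $\PP$. Its \emph{irreducible symmetric cone} $\V$ is the connected component of $e$ in $\{\det\neq0\}$. Let $G(\V)$ be the group of linear automorphisms of $\V$ and $G$ its identity component.
\begin{enumerate}[(a)]
\item We have $\det(gx)=\det(ge)\det(x)$ for $g\in G(\V)$.
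\item The group $G$ is generated by the maps $\PP(x)$, $x\in\V$. The stabilizer $K$ of $e$ in $G$ is compact, consists of Jordan automorphisms, and is transitive on the primitive idempotents.
\item A Jordan frame $e_1,\dots,e_r$ defines \emph{principal minors} $\Delta_1,\dots,\Delta_r=\det$. Here $\Delta_j$ is an irreducible polynomial of degree $j$, positive on $\V$, with $\Delta_j(e)=1$.
\item The frame also defines a \emph{triangular group} $T\subset G$, which acts simply transitively on $\V$. We have $\Delta_j(tx)=\Delta_j(te)\Delta_j(x)$ for $t\in T$. Every continuous homomorphism $T\to\R$ is a linear combination of the maps $t\mapsto\ln\Delta_j(te)$.
\end{enumerate}
A linear group is called triangular if its elements are upper triangular in a common real basis. The group $T$ is connected and triangular in this sense.

\begin{thm}[Vinberg \cite{Vin61,Vin63}]\label{T:Vin}
The identity component of a real algebraic linear group is the product of a connected triangular subgroup and a compact subgroup. The maximal connected triangular subgroups of a connected linear Lie group are conjugate.
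\end{thm}

The infinite-dimensional counterparts of Euclidean Jordan algebras are the unital \emph{JB-algebras}, see \cite{HanSto84}. Euclidean Jordan algebras and self-adjoint parts of unital $C^*$-algebras are examples, with $\PP(x)y=xyx$ in the latter. The positive invertible elements form an open convex cone $\V$, and for $x,y\in\V$
\[
\PP(x)\V=\V,\qquad \PP(x)^{-1}=\PP(x^{-1}),\qquad (\PP(x)y)^{-1}=\PP(x^{-1})y^{-1}.
\]
The closed subalgebra generated by $x$ and $e$ is associative. Its intersection $\V_x$ with $\V$ is an abelian group under multiplication, closed under addition and square roots. For $p,q\in\V_x$ we have $\PP(pq)=\PP(p)\PP(q)$ and $\PP(p)q=p^2q$.

\subsection{Prerequisites from the theory of functional equations}

Throughout, $M$ is an abelian group. Unless more is specified, $\V$ is an open convex cone in a real normed space $\E$, with $0\notin\V$, and $e\in\V$ is a fixed point. A function $A$ from $\V$ or from a vector space to $M$ is \emph{additive} if $A(x+y)=A(x)+A(y)$. A function $\ell\colon\,]0,+\infty[\,\to M$ is \emph{logarithmic} if $\ell(st)=\ell(s)+\ell(t)$.

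\begin{defin}
A \emph{multiplication algorithm} assigns to each $v\in\V$ a linear bijection $w(v)$ of $\E$ such that $w(v)\V=\V$, $w(v)e=v$ and $w(e)=\id$. It is \emph{homogeneous} if $w(sv)=sw(v)$ for all $s>0$. A function $f\colon\V\to M$ is \emph{$w$-logarithmic} if
\[
J_f(v,u):=f(w(v)u)-f(v)-f(u)
\]
vanishes for all $u,v\in\V$.
\end{defin}

The condition $w(e)=\id$ is only a normalization, achieved by passing to $w(v)w(e)^{-1}$.

\begin{ex}
In a unital JB-algebra, $w(v)=\PP(v^{1/2})$ is the \emph{square root algorithm}. On an irreducible symmetric cone, the \emph{Cholesky algorithm} assigns to $v$ the element $t\in T$ with $te=v$. Both are continuous and homogeneous.
\end{ex}

We also need the theorem of Hyers \cite{Hye41} in its usual semigroup form.

\begin{thm}[Hyers]\label{T:Hyers}
Let $\varphi$ be a real function on a commutative semigroup such that $|\varphi(x+y)-\varphi(x)-\varphi(y)|\le\varepsilon$ for all $x,y$. Then $x\mapsto\lim_n2^{-n}\varphi(2^nx)$ is well defined, is additive, and differs from $\varphi$ by at most $\varepsilon$.
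\end{thm}

\section{The Olkin--Baker functional equation}

Let $w$ be a multiplication algorithm and $\D=\{u\in\V\mid e-u\in\V\}$. The \emph{Olkin--Baker equation} for $a,b,c\colon\V\to M$ and $d\colon\D\to M$ is
\begin{equation}\label{OB}
a(x)+b(y)=c(x+y)+d\left(w(x+y)^{-1}x\right)\qquad(x,y\in\V).
\end{equation}
The substitution $x=w(v)u$, $y=w(v)(e-u)$ maps $\V\times\D$ bijectively onto $\V\times\V$. It shows that
\begin{equation}\label{standard}
\begin{aligned}
a(x)&=A(x)+f_1(x)+\kappa_1, & c(x)&=A(x)+f_1(x)+f_2(x)+\kappa_3,\\
b(x)&=A(x)+f_2(x)+\kappa_2, & d(u)&=f_1(u)+f_2(e-u)+\kappa_4
\end{aligned}
\end{equation}
is a solution whenever $A$ is additive, $f_1,f_2$ are $w$-logarithmic and $\kappa_1+\kappa_2=\kappa_3+\kappa_4$. We call such solutions \emph{standard}.

\subsection{Reduction to one unknown function}

The scaling argument in the first half of the next proof comes from Ger--Misiewicz--Weso{\l}owski \cite{GMW13}; on cones it appears in \cite{Kol16} and \cite[Lemma 2.1]{Gse13}. The second half separates the unknown functions without taking a limit.

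\begin{lemma}\label{L:red}
Let $w$ be homogeneous and let $a,b,c,d$ satisfy \eqref{OB}. Then $a=A+f_1+\kappa_1$ and $b=A+f_2+\kappa_2$, where $A$ is additive, $\kappa_1,\kappa_2\in M$, and both $f=f_1$ and $f=f_2$ satisfy
\begin{equation}\label{ray}
f(e)=0,\qquad J_f(v,su+te)=J_f(v,u)\qquad(u,v\in\V,\ s>0,\ t\ge0).
\end{equation}
If $f_1$ and $f_2$ are $w$-logarithmic, then the solution is standard.
\end{lemma}

\begin{proof}
For $s>0$ put $a_s(x)=a(sx)-a(x)$, and define $b_s,c_s$ likewise. The homogeneity of $w$ gives $a_s(x)+b_s(y)=c_s(x+y)$. Hence
\begin{equation}\label{pex}
a_s(x+z)-a_s(x)=b_s(y+z)-b_s(y)\qquad(x,y,z\in\V).
\end{equation}
The common value $A_s(z)$ depends on neither $x$ nor $y$, so it is additive in $z$. Since $a_s(x)+A_s(z)=a_s(x+z)=a_s(z)+A_s(x)$, the function $a_s-A_s$ is a constant $\beta_1(s)$. Likewise $b_s-A_s$ is a constant $\beta_2(s)$.

From $a_{st}(x)=a_t(sx)+a_s(x)$ we see that the additive function $x\mapsto A_{st}(x)-A_t(sx)-A_s(x)$ is constant. It is therefore zero. By symmetry in $s$ and $t$,
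\[
A_2(sx)+A_s(x)=A_s(2x)+A_2(x).
\]
With $A=A_2$ this reads $A_s(x)=A(sx)-A(x)$. Define $f_1=a-A-\kappa_1$ and $f_2=b-A-\kappa_2$, where the constants are chosen so that $f_i(e)=0$. Then $f_i(sx)=f_i(x)+\beta_i(s)$, and consequently
\begin{equation}\label{hom}
J_{f_i}(v,su)=J_{f_i}(v,u)\qquad(s>0).
\end{equation}

With $\tilde c=c-A-\kappa_1-\kappa_2$, equation \eqref{OB} becomes
\[
f_1(w(v)u)+f_2(w(v)(e-u))=\tilde c(v)+d(u)\qquad(v\in\V,\ u\in\D).
\]
We set $v=e$ and then subtract the result from the general equation. This gives
\begin{align}
d(u)&=f_1(u)+f_2(e-u)-\tilde c(e),\label{d}\\
J_{f_1}(v,u)+J_{f_2}(v,e-u)&=\tilde c(v)-\tilde c(e)-f_1(v)-f_2(v).\label{c}
\end{align}
These two identities prove the last assertion of the lemma.

Let $u\in\D$, $t\ge0$ and $u'=(u+te)/(1+t)$. Then $e-u'=(e-u)/(1+t)$, so $u'\in\D$. By \eqref{hom}, replacing $u$ with $u'$ does not change the second term of \eqref{c}. It does not change the right-hand side either. Hence
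\[
J_{f_1}(v,u)=J_{f_1}(v,u')=J_{f_1}(v,u+te).
\]
Every element of $\V$ has a positive multiple in $\D$, so \eqref{hom} yields \eqref{ray} for $f_1$. Exchanging $u$ and $e-u$ in \eqref{c} gives it for $f_2$.
\end{proof}

Thus $J_f(v,\cdot)$ is constant along the open rays issuing from $e$, and $J_f(v,e)=0$. If $f$ is continuous, it follows at once that $J_f=0$. In general we have to exclude a jump at $e$, whose size might depend on the ray.

\subsection{The square root algorithm}

\begin{lemma}\label{L:sqrt}
Let $\V$ be the cone of a unital JB-algebra and $w(v)=\PP(v^{1/2})$. Every $f\colon\V\to M$ satisfying \eqref{ray} is $w$-logarithmic.
\end{lemma}

\begin{proof}
Write $J=J_f$. The identity $J(y,u+e)=J(y,u)$ says that
\begin{equation}\label{s1}
f(x+y)-f(x)=f(u+e)-f(u),\qquad\text{where } u=\PP(y^{-1/2})x.
\end{equation}
Let $p,q,z\in\V_x$ and $h(p)=f(zp)-f(p)$. The pairs $(p,q)$ and $(zp,zq)$ lead to the same $u$ in \eqref{s1}. Therefore $h(p+q)=h(p)$, and by symmetry $h(p)=h(q)$. So $h$ is constantly $h(e)=f(z)$, which means that
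\begin{equation}\label{s2}
f(zp)=f(z)+f(p)\qquad(z,p\in\V_x).
\end{equation}
In particular $f(x^{-1})=-f(x)$ on $\V$, whence
\begin{equation}\label{s3}
J(x^{-1},y^{-1})=-J(x,y).
\end{equation}

By \eqref{s2}, the right-hand side of \eqref{s1} equals $f(e+u^{-1})$. Thus
\[
f(x+y)=f(x)+f\left(e+\PP(y^{1/2})x^{-1}\right)\qquad(x,y\in\V).
\]
Put $z_1=\PP(y^{1/2})x$ and $z_2=\PP(x^{1/2})y$. We apply the last formula to the pairs $(x^{-1},y)$ and $(y,x^{-1})$, and obtain
\[
-f(x)+f(e+z_1)=f(y)+f(e+z_2^{-1})=f(y)+f(e+z_2)-f(z_2).
\]
Hence $J(x,y)=f(e+z_2)-f(e+z_1)$. Exchanging $x$ and $y$ exchanges $z_1$ and $z_2$, so $J(x,y)=-J(y,x)$. Property \eqref{ray} therefore passes to the first variable:
\begin{equation}\label{s4}
J(x+e,y)=J(x,y).
\end{equation}

Now let $x'=(x^{-1}+e)^{-1}$. By \eqref{s3} and \eqref{s4},
\[
J(x',y)=-J(x^{-1}+e,y^{-1})=-J(x^{-1},y^{-1})=J(x,y).
\]
On the other hand, $x=(x+e)x'$ in $\V_x$. So $w(x)=w(x+e)w(x')$ and $f(x)=f(x+e)+f(x')$, and thus
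\[
J(x,y)=J(x+e,w(x')y)+J(x',y)=J(x,w(x')y)+J(x,y).
\]
Consequently $J(x,w(x')y)=0$. Since $w(x')\V=\V$, the proof is complete.
\end{proof}

\subsection{Continuous algorithms}

A general algorithm satisfies no algebraic identities of the kind just used, and we turn to a topological argument. It does not involve the cone structure, so we give it for a convex domain.

Let $\E$ be a finite-dimensional Euclidean space, $\U\subset\E$ an open convex set and $x_0\in\U$. Let $w\colon\U\to GL(\E)$ be continuous, with $w(x_0)=\id$. A pair $(v,\xi)\in\U\times\E$ is \emph{admissible} if $v+2w(v)\xi\in\U$. It then determines the oriented segment
\[
\sigma(v,\xi)=[\,v+w(v)\xi,\ v+2w(v)\xi\,].
\]

\begin{defin}
A function $f\colon\U\to M$ is \emph{$w$-parallel} if, for admissible pairs $(v,\xi)$, the increment $f(v+2w(v)\xi)-f(v+w(v)\xi)$ depends only on $\xi$.
\end{defin}

\begin{thm}\label{T:parallel}
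There are a linear subspace $N\subset\E$ and a $w$-parallel $C^1$ submersion $\pi\colon\U\to\E/N$, with $\pi(x_0)=0$, that have the following property. For every abelian group $M$, a function $f\colon\U\to M$ is $w$-parallel if and only if
\[
f=\alpha\circ\pi+f(x_0)
\]
for some additive $\alpha\colon\E/N\to M$.
\end{thm}

The idea is to cut a system of segments into small pieces and to move the pieces, keeping their increments, until they form a closed polygon. As $f$ is arbitrary, the polygon has to close exactly. We achieve this with Brouwer's theorem, in a way inspired by Goto's proof \cite{Got69} of Yamabe's theorem on arcwise connected subgroups of Lie groups.

\begin{proof}
\emph{Step 1: the map $\pi$.} A \emph{chain} is a finite list of oriented segments in $\U$, possibly degenerate. Chains are added by joining the lists, and $-\gamma$ is $\gamma$ with all orientations reversed. For a segment put
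\[
f([q,p])=f(p)-f(q),\qquad I([q,p])=\int_0^1w(q+\tau(p-q))^{-1}(p-q)\,d\tau\in\E,
\]
and extend both expressions additively to chains.

Call a chain \emph{elementary} if it has one of the forms
\[
[x,y]+[y,z]+[z,x],\qquad \sigma(v,\xi)-\sigma(v',\xi).
\]
Every $w$-parallel function vanishes on elementary chains. Let $N$ be the linear span of the vectors $I(\gamma)$ with $\gamma$ elementary, and set $\pi(x)=I([x_0,x])+N$. The chains of the first form show that
\[
\pi(\gamma)=I(\gamma)+N\qquad\text{for every chain }\gamma.
\]
Hence $\pi$ is a $C^1$ submersion, with $\pi'(x)\xi=w(x)^{-1}\xi+N$. The chains of the second form show that $\pi$ is $w$-parallel. This proves the ``if'' part.

Now let $f$ be $w$-parallel. It suffices to prove that
\begin{equation}\label{claim}
I(\gamma)\in N\quad\Longrightarrow\quad f(\gamma)=0.
\end{equation}
Indeed, the values $\pi(\gamma)$ form a subgroup of $\E/N$ containing a neighbourhood of $0$, so they fill $\E/N$. By \eqref{claim}, the rule $\alpha(\pi(\gamma))=f(\gamma)$ then defines an additive map, and $\gamma=[x_0,x]$ gives the required formula. For the rest of the proof we fix a chain $\gamma$ with $I(\gamma)\in N$.

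\smallskip
\emph{Step 2: a family of chains.} Choose elementary chains $\gamma_1,\dots,\gamma_k$ such that the vectors $I(\gamma_j)$ form a basis of $N$; the case $k=0$ is allowed. Each $\gamma_j$ belongs to a continuous family of elementary chains $\gamma_j^s$, $s\in[0,1]$, such that $\gamma_j^1=\gamma_j$ and all segments of $\gamma_j^0$ are degenerate. To get it, shrink the triangle to a vertex, or replace $\xi$ by $s\xi$. Put
\[
\varrho=|I(\gamma)|+2\sum_{j=1}^k\max_s|I(\gamma_j^s)|,\qquad B=\{t\in N\mid |t|\le2\varrho+1\}.
\]
Write $t=\sum_jt_jI(\gamma_j)$, and take an integer $L$ larger than all $|t_j|$ for $t\in B$. With $\theta(s)=\min(1,\max(0,s))$, define
\[
\Gamma(t)=\gamma+\sum_{j=1}^k\sum_{l=0}^{L-1}\left(\gamma_j^{\theta(t_j-l)}-\gamma_j^{\theta(-t_j-l)}\right)\qquad(t\in B).
\]
This chain has a fixed number of segments. Their endpoints depend continuously on $t$, so all the segments lie in one compact subset of $\U$. Apart from degenerate chains, the $j$th inner sum consists of $\lfloor|t_j|\rfloor$ copies of $\gamma_j$ and at most one further $\gamma_j^s$, all with the sign of $t_j$. Writing $I_t=I(\Gamma(t))$, we therefore have
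\begin{equation}\label{family}
f(\Gamma(t))=f(\gamma),\qquad I_t\in N,\qquad |I_t-t|\le\varrho\qquad(t\in B).
\end{equation}

\smallskip
\emph{Step 3: cutting.} Let $n$ be a large integer. Below, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and are uniform in all other variables. Cut each segment of $\Gamma(t)$ into $n^2$ equal pieces, numbered consecutively along that segment. For $j=1,\dots,n$, the $j$th \emph{block} consists of the pieces, from all the segments, whose number is congruent to $j$ modulo $n$. Each block has $O(n)$ pieces.

If $[q,p]$ is a piece and $n$ is large, then $2q-p\in\U$ and
\[
[q,p]=\sigma(2q-p,\xi),\qquad\text{where }\xi=w(2q-p)^{-1}(p-q).
\]
List these vectors block after block as $\xi_1(t),\dots,\xi_Q(t)$, in an order that does not depend on $t$. They are continuous in $t$, and $\mu:=\max_{\nu,t}|\xi_\nu(t)|=O(n^{-2})$.

A block contains exactly one piece from each of the $n$ equal parts of each segment. Since $w^{-1}$ is uniformly continuous on compact sets, comparison with a Riemann sum gives
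\begin{equation}\label{block}
\sum_{\nu\in\text{block }j}\xi_\nu(t)=\frac1n\left(I_t+o(1)\right).
\end{equation}

\smallskip
\emph{Step 4: reassembling.} Let $\pr$ be the orthogonal projection onto $N$. The $C^1$ map
\[
\Phi(x)=(\pr(x-x_0),\pi(x))\in N\times\E/N
\]
has an invertible derivative at $x_0$. Choose a closed ball $B_0\subset\U$ centred at $x_0$, independent of $n$, on which $\Phi$ is injective and $\|w-\id\|\le1/4$. Let $W$ be the composition of $w$ with the nearest point retraction of $\E$ onto $B_0$. Then $W$ is uniformly continuous on $\E$, and $\|W-\id\|\le1/4$.

Consider the compact convex set
\[
\mathscr{C}=\{(t,y_1,\dots,y_Q)\in B\times\E^Q\mid |y_\nu|\le2\mu\text{ for all }\nu\}.
\]
For a point of $\mathscr{C}$ put $x_\nu=x_0+y_1+\dots+y_\nu$ and $v_\nu=x_{\nu-1}-y_\nu$, and define
\begin{equation}\label{map}
y_\nu'=W(v_\nu)\xi_\nu(t),\qquad t'=t-\pr\Big(\sum_{\nu=1}^Qy_\nu'\Big).
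\end{equation}
This is a continuous map, and $|y_\nu'|\le2\mu$.

Within one block the points $v_\nu$ differ by $O(1/n)$. So in the $j$th block the operators $W(v_\nu)$ differ by $o(1)$ from the first of them, which we call $W_j$. The lengths $|\xi_\nu(t)|$ in a block add up to $O(1/n)$. Hence \eqref{block} yields
\begin{equation}\label{block2}
\sum_{\nu\in\text{block }j}y_\nu'=\frac1n\left(W_jI_t+o(1)\right).
\end{equation}
We sum over the $n$ blocks and use $\|W_j-\id\|\le1/4$ and $\pr I_t=I_t$. This gives
\begin{equation}\label{total}
\Big|\pr\Big(\sum_\nu y_\nu'\Big)-I_t\Big|\le\frac14|I_t|+o(1).
\end{equation}
By \eqref{family} we have $|I_t|\le3\varrho+1$. Therefore
\[
|t'|\le\varrho+\frac{3\varrho+1}{4}+o(1)<2\varrho+1
\]
for large $n$. So \eqref{map} maps $\mathscr{C}$ into itself, and by Brouwer's theorem it has a fixed point.

\smallskip
\emph{Step 5: the polygon closes.} At a fixed point we have $\pr(x_Q-x_0)=\pr(\sum_\nu y_\nu')=0$. Then \eqref{total} forces $I_t=o(1)$. By \eqref{block2}, the sum of the $y_\nu$ over any complete block is $o(1/n)$, while a sum over part of a block is $O(1/n)$. So all $x_\nu$ and $v_\nu$ are at distance $o(1)$ from $x_0$.

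Fix $n$ so large that these points lie in $B_0$. Then $y_\nu=w(v_\nu)\xi_\nu(t)$, that is,
\[
[x_{\nu-1},x_\nu]=\sigma(v_\nu,\xi_\nu(t)).
\]
A $w$-parallel function thus has the same increment on $[x_{\nu-1},x_\nu]$ as on the $\nu$th piece of $\Gamma(t)$. We apply this to $\pi$ and to $f$, sum over $\nu$, and use \eqref{family}:
\[
\pi(x_Q)-\pi(x_0)=\pi(\Gamma(t))=0,\qquad f(x_Q)-f(x_0)=f(\Gamma(t))=f(\gamma).
\]
The first equality, together with $\pr(x_Q-x_0)=0$, gives $\Phi(x_Q)=\Phi(x_0)$. Hence $x_Q=x_0$, and the second equality gives $f(\gamma)=0$. This proves \eqref{claim}.
\end{proof}

\begin{cor}\label{C:log}
Let $w$ be a continuous multiplication algorithm on a finite-dimensional cone $\V$. There are an integer $m\geq 0$ and a $w$-logarithmic $C^1$ map $\pi\colon\V\to\R^m$ such that, for every $M$ and every $f\colon\V\to M$, the following are equivalent:
\begin{enumerate}[(i)]
\item $f$ satisfies \eqref{ray};
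\item $f=\alpha\circ\pi$ for some additive $\alpha\colon\R^m\to M$;
\item $f$ is $w$-logarithmic.
\end{enumerate}
\end{cor}

\begin{proof}
Apply Theorem \ref{T:parallel} with $\U=\V$ and $x_0=e$, and identify $\E/N$ with $\R^m$. Since $v+sw(v)\xi=w(v)(e+s\xi)$, a pair $(v,\xi)$ is admissible exactly when $e+2\xi\in\V$. Moreover, $f$ is $w$-parallel exactly when
\begin{equation}\label{half}
J_f(v,e+2\xi)=J_f(v,e+\xi)
\end{equation}
for all admissible pairs. Iterating this for $\pi$ gives $J_\pi(v,e+2\xi)=J_\pi(v,e+2^{-n}\xi)$. As $\pi$ is continuous, the right-hand side tends to $J_\pi(v,e)=0$. So $\pi$ is $w$-logarithmic, and (ii) implies (iii).

Clearly (iii) implies (i). Finally, (i) implies \eqref{half}, because $e+\xi=\frac12(e+2\xi)+\frac12e$. Then (ii) follows from Theorem \ref{T:parallel}.
\end{proof}

\subsection{Regular solutions}

It remains to identify $\pi$ on symmetric cones. Here nothing is assumed about the algorithm.

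\begin{thm}\label{T:reg}
Let $w$ be any multiplication algorithm on an irreducible symmetric cone $\V$ of rank $r$. There are a Jordan frame and a set $S\subset\{1,\dots,r\}$ containing $r$ such that the space $\mathscr{L}$ of continuous real $w$-logarithmic functions is spanned by the functions $\ln\Delta_j$, $j\in S$.
\end{thm}

\begin{proof}
Let
\[
H=\{g\in G(\V)\mid f\circ g-f\text{ is constant for every }f\in\mathscr{L}\}.
\]
This is a closed subgroup containing $w(\V)$, hence a Lie group acting transitively on $\V$. Its orbit maps are submersions, and its identity component $H_0$ is also transitive. For $f\in\mathscr{L}$ we have $f(gx)=\chi_f(g)+f(x)$, where $\chi_f(g)=f(ge)$ is a continuous, hence smooth, homomorphism $H\to\R$. So $f$ is smooth, and
\[
f'(x)(Zx)=\chi_f'(Z)
\]
for every $Z$ in the Lie algebra of $H$. Choose elements $Z_i$ of this Lie algebra such that the vectors $Z_ie$ form a basis of $\E$. Cramer's rule then shows that $x\mapsto f'(x)$ is a rational map.

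Consider the maps $g\in GL(\E)$ such that $\det\circ g$ is proportional to $\det$ and $f'(gx)\circ g=f'(x)$, as rational maps, for all $f\in\mathscr{L}$. They form a real algebraic group containing $H$. Its identity component preserves the component $\V$ of $\{\det\ne0\}$, so it equals $H_0$. By Theorem \ref{T:Vin}, $H_0=T'K'$ with $T'$ connected and triangular and $K'$ compact. Averaging shows that $K'$ fixes a point of $\V$. Hence $T'$ is transitive on $\V$.

Any connected triangular subgroup of $G$ acts freely on $\V$, because an element of a compact group whose eigenvalues are all positive is the identity. A transitive one is therefore maximal. By Theorem \ref{T:Vin}, $T'$ is conjugate in $G$ to the triangular group $T$ of a Jordan frame. Since $G=KT$, the conjugating element can be taken in $K$. So $T'$ is itself the triangular group of a Jordan frame. With the minors of that frame, fact (d) shows that every $f\in\mathscr{L}$ has the form $f=\sum_is_i\ln\Delta_i$.

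Let $g=w(v)$. Differentiating the constant function $f\circ g-f$ gives
\[
\sum_{i=1}^rs_i\frac{(\Delta_i\circ g)'}{\Delta_i\circ g}=\sum_{i=1}^rs_i\frac{\Delta_i'}{\Delta_i}.
\]
If $s_j\ne0$, the irreducible polynomial $\Delta_j$ divides the reduced denominator on the right. So it divides some $\Delta_i\circ g$. That polynomial is irreducible of degree $i$, hence $i=j$ and $\Delta_j\circ g$ is a multiple of $\Delta_j$. Evaluation at $e$ shows that the factor is $\Delta_j(v)$. Thus $\ln\Delta_j\in\mathscr{L}$ whenever $s_j\neq 0$. We take $S=\{j\mid\ln\Delta_j\in\mathscr{L}\}$, which contains $r$ by (a).
\end{proof}

\begin{rem}\label{R:S}
For the Cholesky algorithm, (d) gives $S=\{1,\dots,r\}$. For the square root algorithm $S=\{r\}$, in agreement with \cite{Kol15}. Indeed, for $j<r$ take $z$ in the Peirce space $\E_{j,j+1}$ with $z^2=e_j+e_{j+1}$, and put $v=e+z/2$. Then $\Delta_j(v)=1$, but $\Delta_j(w(v)v)=\Delta_j(v^2)=5/4$.
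\end{rem}

\begin{rem}
The densities characterized in \cite[Section 4]{Kol16} are proportional to $\exp(\langle\Lambda,x\rangle+f(x))$ with $f\in\mathscr{L}$. It is asked there whether some algorithm produces in this way a law outside the Riesz family. Theorem \ref{T:reg} shows that none does.
\end{rem}

\section{The main results}

We can now describe all solutions of \eqref{OB}. As before, $M$ is any abelian group and nothing is assumed about $a,b,c,d$.

\begin{thm}\label{T:main}
Let $w$ be a continuous homogeneous multiplication algorithm on a finite-dimensional open convex cone $\V$.
\begin{enumerate}[(i)]
\item The solutions of \eqref{OB} are exactly the standard solutions \eqref{standard}. The functions $f_1,f_2$ occurring there are exactly the compositions of additive maps $\R^m\to M$ with one $C^1$ map $\pi\colon\V\to\R^m$, which depends only on $w$.
\item Suppose that $\V$ is an irreducible symmetric cone of rank $r$. Then there are a Jordan frame and a set $S\subset\{1,\dots,r\}$ containing $r$, both depending only on $w$, such that the general solution of \eqref{OB} is
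\begin{align*}
a(x)&=A(x)+\sum_{j\in S}\ell_{1j}(\Delta_j(x))+\kappa_1,\\
b(x)&=A(x)+\sum_{j\in S}\ell_{2j}(\Delta_j(x))+\kappa_2,\\
c(x)&=A(x)+\sum_{j\in S}(\ell_{1j}+\ell_{2j})(\Delta_j(x))+\kappa_3,\\
d(u)&=\sum_{j\in S}\big(\ell_{1j}(\Delta_j(u))+\ell_{2j}(\Delta_j(e-u))\big)+\kappa_4.
\end{align*}
Here $A\colon\V\to M$ is additive, the $\ell_{ij}\colon\,]0,+\infty[\,\to M$ are logarithmic, and $\kappa_1+\kappa_2=\kappa_3+\kappa_4$. For the square root algorithm only $\Delta_r=\det$ occurs.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) follows from Lemma \ref{L:red} and Corollary \ref{C:log}.

For (ii), take the frame and the set $S$ of Theorem \ref{T:reg}. The coordinates of $\pi$ belong to $\mathscr{L}$, so $\pi=\sum_{j\in S}(\ln\Delta_j)\,\zeta_j$ with vectors $\zeta_j\in\R^m$. If $\alpha$ is additive, then $\ell_j(s)=\alpha((\ln s)\zeta_j)$ is logarithmic and
\[
\alpha\circ\pi=\sum_{j\in S}\ell_j\circ\Delta_j.
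\]
Conversely, every sum of this form is $w$-logarithmic, since $\Delta_j(w(v)u)=\Delta_j(v)\Delta_j(u)$ for $j\in S$. The last assertion is Remark \ref{R:S}.
\end{proof}

\begin{rem}
The homogeneity of $w$ was used only in Lemma \ref{L:red}. So for every continuous algorithm on an irreducible symmetric cone, homogeneous or not, the $w$-logarithmic functions are exactly the sums $\sum_{j\in S}\ell_j\circ\Delta_j$. This solves the problem of \cite{Kol15} for continuous algorithms. We do not know whether Theorem \ref{T:main} holds for discontinuous or inhomogeneous algorithms.
\end{rem}

For the square root algorithm the dimension plays no role. On a finite von Neumann factor with normalized trace $\tau$, we write $\Delta(g)=\exp\tau(\ln|g|)$ for the Fuglede--Kadison determinant of an invertible element $g$. It is multiplicative \cite{FugKad52}.

\begin{thm}\label{T:JB}
Let $\V$ be the cone of positive invertible elements of a unital JB-algebra $\E$, and let $w(v)=\PP(v^{1/2})$. Then the solutions of \eqref{OB} are exactly the standard solutions \eqref{standard}.

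If $\E$ is the self-adjoint part of a von Neumann factor $\mathscr{A}$, then the $w$-logarithmic functions are as follows.
\begin{enumerate}[(i)]
\item If $\mathscr{A}$ is finite, they are the functions $\ell\circ\Delta$ with $\ell$ logarithmic.
\item If $\mathscr{A}$ is infinite, only the zero function occurs. Thus $d$ is constant, and $a,b,c$ differ from one additive function by constants.
\end{enumerate}
\end{thm}

\begin{proof}
The first assertion follows from Lemmas \ref{L:red} and \ref{L:sqrt}.

For factors we use two known results. First, every unitary of a factor is a scalar multiple of a finite product of symmetries, that is, of self-adjoint unitaries. This is elementary for matrices, and is due to Fillmore \cite{Fil66} for infinite factors and to Broise \cite{Bro67} for type $\mathrm{II}_1$. Second, in a finite factor the kernel of $\Delta$ in $GL(\mathscr{A})$ is generated by multiplicative commutators and scalars of modulus one. This is classical for matrices and is due to Fack--de la Harpe \cite{FacHar80} for type $\mathrm{II}_1$.

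Let $f$ be $w$-logarithmic. Let $H$ be the group of those $g\in GL(\mathscr{A})$ for which $f(gxg^*)-f(x)$ does not depend on $x\in\V$. This constant equals $\chi(g)=f(gg^*)$, and $\chi\colon H\to M$ is a homomorphism. By assumption $\V\subset H$. Hence also
\[
gqg^{-1}=(gg^*)\big((g^{-1})^*qg^{-1}\big)\in H\qquad(g\in GL(\mathscr{A}),\ q\in\V).
\]
Let $p$ be a projection, $q=e+p$ and $n\in e+p\mathscr{A}(e-p)$. Then $qnq^{-1}=n^2$, so $n=q\,(nq^{-1}n^{-1})$. It follows that $n\in H$ and then that $\chi(n)=0$.

By taking a Schur complement, any $x\in\V$ can be written as $x=nyn^*$, with $n$ as above and $y\in\V$ commuting with $p$. For the symmetry $s=2p-e$ we get $sxs=n^{-1}y(n^{-1})^*$. Hence
\begin{equation}\label{sym}
f(sxs)=f(y)=f(x).
\end{equation}
So $f$ is invariant under all unitary conjugations. The polar decomposition now gives $H=GL(\mathscr{A})$.

Suppose that $\mathscr{A}$ is finite. Then $\chi$ vanishes on the kernel of $\Delta$, so
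\[
f(x)=\chi(x^{1/2})=\chi(\Delta(x)^{1/2}e)=f(\Delta(x)e).
\]
The function $\ell(t)=f(te)$ is logarithmic. Conversely, every $\ell\circ\Delta$ is $w$-logarithmic because $\Delta$ is multiplicative.

Suppose that $\mathscr{A}$ is infinite. Write $e=\sum_{j\in\mathbb{Z}}p_j$ with orthogonal projections equivalent to $e$. Take $p=p_0$ and identify $\mathscr{A}$ with $p\mathscr{A}p\,\overline{\otimes}\,B(\ell^2(\mathbb{Z}))$. For a positive invertible $z\in p\mathscr{A}p$, let $Z_k$ be the diagonal element with entry $z$ in the places $j\ge k$ and the unit elsewhere. The elements $Z_0$ and $Z_1$ commute, and they are conjugate under the bilateral shift. Therefore
\[
f(z+e-p)=f(Z_0)-f(Z_1)=0.
\]
Some unitary exchanges $p$ and $e-p$, so the same holds with their roles reversed. Every $y\in\V$ commuting with $p$ is a product of two commuting elements of these two kinds, whence $f(y)=0$. By \eqref{sym}, $f=0$.
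\end{proof}

The proofs of Lemmas \ref{L:red} and \ref{L:sqrt} use the equation a bounded number of times, whatever the cone is. This leads to our last result.

\begin{thm}\label{T:stab}
There is an absolute constant $C$ with the following property. Let $\V$ be an irreducible symmetric cone, $w(v)=\PP(v^{1/2})$ and $\varepsilon\ge0$. Suppose that $a,b,c\colon\V\to\R$ and $d\colon\D\to\R$ satisfy
\[
\left|a(x)+b(y)-c(x+y)-d\left(w(x+y)^{-1}x\right)\right|\le\varepsilon\qquad(x,y\in\V).
\]
Then there is a solution of \eqref{OB} whose four components differ from $a,b,c,d$, respectively, by at most $C\varepsilon$ everywhere.
\end{thm}

\begin{proof}
Write $\approx$ for equality up to an absolute constant times $\varepsilon$. We follow the proof of Lemma \ref{L:red}. Identity \eqref{pex} holds with $\approx$. So $z\mapsto a_s(e+z)-a_s(e)$ is approximately additive, and Theorem \ref{T:Hyers} gives an additive $A_s$ such that both sides of \eqref{pex} are $\approx A_s(z)$. As before, $a_s\approx A_s+\beta_1(s)$ and $b_s\approx A_s+\beta_2(s)$.

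The additive function $x\mapsto A_{st}(x)-A_t(sx)-A_s(x)$ is now bounded, hence again zero. So $A_s(x)=A(sx)-A(x)$ holds exactly, with $A=A_2$. Define $f_i$, $\kappa_i$ and $\tilde c$ as before. Then $f_i(e)=0$, and \eqref{hom}, \eqref{d}, \eqref{c} and \eqref{ray} hold with $\approx$.

Let $f$ be $f_1$ or $f_2$. Each identity in the proof of Lemma \ref{L:sqrt} is a signed sum of a fixed number of earlier ones. All of them therefore hold with $\approx$, and we get $J_f\approx0$.

The elements of $\V$ in the span of a Jordan frame form an abelian group under multiplication, and these groups cover $\V$. Theorem \ref{T:Hyers} shows that
\[
\bar f(x)=\lim_{n\to\infty}2^{-n}f(x^{2^n})
\]
exists, is a homomorphism on each of these groups, and satisfies $\bar f\approx f$.

By (b), every $k\in K$ is a finite product of maps $w(v)$. Since $J_f$ is bounded, so is $f\circ k-f$. The bound may depend on $k$, but it disappears in the limit, because $(kx)^{2^n}=k(x^{2^n})$. Thus $\bar f\circ k=\bar f$. It follows that the logarithmic function $\ell(\lambda)=\bar f(e+(\lambda-1)p)$ is the same for all primitive idempotents $p$. For a spectral decomposition $x=\sum_j\lambda_je_j$ we have $x=\prod_j(e+(\lambda_j-1)e_j)$, so
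\[
\bar f(x)=\sum_{j=1}^r\ell(\lambda_j)=\ell(\det x).
\]

Hence $\bar f_1$ and $\bar f_2$ are $w$-logarithmic. Form the standard solution \eqref{standard} from $A$, $\bar f_1$, $\bar f_2$ and the constants $\kappa_1$, $\kappa_2$, $\kappa_3=\kappa_1+\kappa_2+\tilde c(e)$ and $\kappa_4=-\tilde c(e)$. Its first two components are $\approx a$ and $\approx b$. By the approximate forms of \eqref{c} and \eqref{d}, the other two are $\approx c$ and $\approx d$.
\end{proof}

\end{document}
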